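# One Phase per Cluster: A Short Proof That FINEX Is Exact

Claude

*Autonomous unpublished manuscript*

The FINEX index of Thiel et al. is built once for parameters $(\varepsilon, MinPts)$ and then reports an exact density-based clustering for every radius $\varepsilon^*\le\varepsilon$. The published proof compares positions in the finished ordering. It first treats OPTICS, then adapts that argument to FINEX, and finally adds a separate argument for the objects that FINEX moves.

We prove the same theorem from a single lemma about the run that builds the index. The run is cut whenever no waiting object has a key of at most $\varepsilon^*$. Each resulting phase either explores one cluster or consists of one step, and the query merely reads off these phases. Moved objects need no separate treatment. The proof is self-contained and covers all symmetric distance functions, all ways of breaking ties, and all four candidate restrictions of the original theorem.

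CCS Concepts: • **Information systems → Clustering**.

Additional Key Words and Phrases: FINEX, DBSCAN, correctness proof, graph search

## 1 INTRODUCTION

DBSCAN [4] groups objects by density, which is specified by a radius and a count $MinPts$. A good radius is usually found by trial, so it pays to prepare many radii at once. OPTICS [2] does this with an ordering of the data, but a scan of that ordering may report border objects as noise. FINEX [8] modifies the ordering so that these errors are confined to a restricted set of candidates. Its main theorem [8, Theorem 5.6] states that checking the candidates makes the result exact.

***State-of-the-Art Proof.*** The only proof we know is the original one. It starts from an interval of the finished ordering and asks where the remaining objects of the corresponding cluster can lie. A chain of neighbors may jump back and forth in the ordering, so the proof bounds the stored distances between the ends of such a chain. FINEX also removes objects from the ordering and reinserts them. The bounds are therefore restricted to objects that never move, and the other objects receive a theorem of their own.

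***Phases.*** We examine the run that produces the ordering. Fix $\varepsilon^*$ and consider a moment at which no key of at most $\varepsilon^*$ is waiting. At such a moment, *every cluster has had either all or none of its core objects processed*. Between two consecutive such moments, the algorithm explores at most one cluster. Reinsertion is harmless: an object may occur in several phases, and it receives the label of the last one.

***Contributions.*** The index and the theorem are due to Thiel et al. This paper contributes the proof.

(1) *One Lemma:* A description of the phases (Lemma 4.2) replaces two lemmas and three intermediate theorems of [8].

(2) *Full Strength:* We derive the exactness theorem for the unchanged index and query (Theorem 5.1). No result of [8] or of any other work is assumed.

(3) *Consequences:* The guarantees for the linear-time scan and for $MinPts^*$-queries follow in a few lines each.

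***Paper Outline.*** Section 2 credits earlier ideas, and Section 3 fixes the definitions and algorithms. Section 4 introduces phases. Section 5 states the theorem and compares the two proofs, and Section 6 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

***Cluster Orderings.*** The closest work is that of Thiel et al. [8], whose formalization draws on Achtert et al. [1]. We keep their induction showing that an extracted set stays inside one cluster [8, Theorem 4.3(a)]. Like their Lemma A.1, our proof rests on the rule that the smallest key is served first. The intuition that OPTICS runs DBSCAN for all smaller radii at once goes back to Ankerst et al. [2]. Ester et al. [4] showed that a cluster is generated by any of its cores.

***Graph Search.*** Cutting a graph search whenever its frontier becomes empty is a standard device. For Prim's algorithm [7], Broutin and Marckert [3] show that the components of every threshold graph are intervals of the visiting order. Zhu and Stuetzle [10] use this interval structure for single-linkage clustering. Lemma 4.2 is an analogue of these facts, which concern symmetric weights and one visit per vertex. In FINEX, the weights are asymmetric and objects can be visited repeatedly.

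***Other Approaches.*** Gan and Tao [5] approximate OPTICS in Euclidean spaces of fixed dimension, and Hahsler et al. [6] describe implementations of DBSCAN and OPTICS. Zhao et al. [9] give a different linear-size index, which answers exact queries for a fixed $MinPts$ in time linear in the output.

## 3 PRELIMINARIES

### 3.1 Density-Based Clustering

Let $D$ be a finite set with a symmetric function $d:D\times D\to\mathbb R_{\ge0}$ such that $d(p,p)=0$. Fix $MinPts\ge 1$ and radii $0\le\varepsilon^*\le\varepsilon$. Write $N_\delta(p)=\{q\in D: d(p,q)\le\delta\}$, and call $p$ a *$\delta$-core* if $|N_\delta(p)|\ge MinPts$. Unless stated otherwise, all notions refer to $(\varepsilon^*,MinPts)$. In particular, *core* means $\varepsilon^*$-core, and every core is also an $\varepsilon$-core.

We draw an *arc* $p\to q$ if $p$ is a core and $d(p,q)\le\varepsilon^*$. This is direct density-reachability. An object is *reachable* from $p$ if a possibly empty path of arcs leads to it from $p$. A *border object* is a non-core with an incoming arc.

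*Definition 3.1 (Cluster [4]).* A *cluster* is a set $K\subseteq D$ such that $K$ contains a core, no arc leaves $K$, and any two members of $K$ are reachable from a common object.

The requirement of a core is implicit in [4, 8]. The next fact holds for any choice of parameters, and we include its proof.

PROPOSITION 3.2 (CLUSTER OF A CORE [4]). *For a core $s$, the set $K(s)$ of objects reachable from $s$ is the unique cluster containing $s$.*

*Definition 3.3 (Exact Clustering [8]).* An *exact clustering* consists of one set $E\subseteq K$ for each cluster $K$, such that $E$ contains all cores of $K$, the sets are pairwise disjoint, and together they cover all border objects. The remaining objects are noise.

### 3.2 The FINEX Index

The *core distance* $p.C$ is the least $\delta\in[0,\varepsilon]$ for which $p$ is a $\delta$-core, or $\infty$ if there is none. The *reachability distance* from $p$ to $q$ is $r(p,q)=\max\{p.C,\ d(p,q)\}$ [2]. Thus

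$$p\to q\iff r(p,q)\le\varepsilon^*.$$

***Index Construction.*** Algorithm 1 maintains a list $O$ and a *key* $x.R$ for every object. An object is *listed* while it is in $O$.

---

**Algorithm 1:** FINEX-build$(D,\varepsilon,MinPts)$ [8]

```
1  O ← empty list;  x.R ← ∞ for all x ∈ D
2  while some object is unlisted do
3      append to O an unlisted object p of minimum key
4      if p is an ε-core then
5          foreach q ∈ N_ε(p) that is not a listed ε-core do
6              if r(p,q) < q.R then
7                  q.R ← r(p,q);  remove q from O if it is listed
8  return O
```

---

This is Algorithms 2 and 3 of [8] written as one loop. The priority queue used there holds exactly the unlisted objects of finite key. The inner loop pops a minimum from the queue, and the outer loop picks an unlisted object with key $\infty$ when the queue is empty. Both are instances of line 3. The three update cases (first insertion, key decrease, reinsertion) are lines 5–7. FINEX stores two further attributes, which affect neither the order nor the keys (cf. Section 5.3).

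We call an iteration of the while loop a *step* of the object it appends. Keys never increase. An $\varepsilon$-core is never removed, so it has only one step. Hence line 7 is executed finitely often, and the run terminates. A key cannot change while its object stays listed. Therefore *the output is sorted by last steps, and each object carries the key it had in its last step.*

***Cluster Extraction.*** The *scan* ([2]; Algorithm 1 of [8]) reads $O$ from left to right and treats each object $x$ as follows:

- If $x.R\le\varepsilon^*$, then $x$ joins the most recently opened set.
- If $x.R>\varepsilon^*$ and $x.C\le\varepsilon^*$, then $x$ opens a new set and joins it.
- If $x.R>\varepsilon^*$ and $x.C>\varepsilon^*$, then $x$ is labeled noise.

## 4 FORMALIZATION OF THE BUILD

Algorithm 1 does not know $\varepsilon^*$. The following notions serve only the analysis.

*Definition 4.1 (Phase).* An object is *active* while it is unlisted and its key is at most $\varepsilon^*$. Cut the run before every step that selects an inactive object. The resulting sequences of steps are the *phases*. The object selected first in a phase is its *leader*.

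All keys are initially $\infty$, so the first leader is inactive as well. Thus the first step of a phase appends a key above $\varepsilon^*$, and all its other steps append keys of at most $\varepsilon^*$.

LEMMA 4.2 (PHASES). *Consider a phase with leader $s$.*

(a) *If $s$ is not a core, the phase has only one step.*

(b) *If $s$ is a core, the phase appends only objects of $K(s)$, and it appends all cores of $K(s)$.*

*Example 4.3.* Take $D=\{0,2,4,7\}$ on the real line with $MinPts=3$, $\varepsilon=3$, and $\varepsilon^*=2$. The core distances are $\infty,2,3,\infty$, and the only cluster is $K(2)=\{0,2,4\}$. One possible run, with keys as subscripts and bars between phases, is

$$0_\infty\ \mid\ 4_\infty\ \mid\ 7_3\ \mid\ 2_3\ \ 0_2 .$$

The step of $2$ removes $0$, so the output is $4,7,2,0$. The scan returns the set $\{2,0\}$. It misses the border object $4$, an $\varepsilon$-core that was appended too early and cannot move.

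## 5 CLUSTERING WITH FINEX

### 5.1 Exact $\varepsilon^*$-Queries

Every error of the scan is of the kind seen in Example 4.3. This yields the main theorem.

THEOREM 5.1 (EXACT $\varepsilon^*$-QUERY [8, Theorem 5.6]). *Let $O$ be the output of any run of Algorithm 1, and let $S_1,\dots,S_m$ be the sets produced by the scan for $\varepsilon^*\le\varepsilon$. Visit these sets in any order. Insert into $S_i$ every object $o$ that has an arc from a core of $S_i$ and satisfies the following conditions:*

(1) *the scan labeled $o$ noise, and $\varepsilon^*<o.C\le\varepsilon$;*

(2) *$o$ precedes the object that opened $S_i$;*

(3) *some cluster w.r.t. $(\varepsilon,MinPts)$ contains $S_i\cup\{o\}$;*

(4) *$o$ has not already been inserted into another set.*

*Then the sets form an exact clustering w.r.t. $(\varepsilon^*,MinPts)$.*

***Discussion.*** Table 1 shows where the two proofs differ. There are two main savings. First, at a phase boundary it only matters whether a core is listed, and its position is irrelevant. The bounds along chains and the analysis of OPTICS therefore disappear. Second, Lemma 4.2 applies to every step, including those that are later undone. We need not know which object last changed a key, nor that the keys of movable objects end up globally minimal.

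Table 1. Proof obligations. Observations (O1)–(O3) are read off Algorithm 1 in Appendix A.

| Obligation | Proof in [8] | This proof |
|---|---|---|
| $S_i$ lies in a cluster | Theorems 4.3(a), 5.2(a) | Same induction |
| $S_i$ has all cores of that cluster | Lemmas A.1, A.2 and Theorem 4.3(b, c), adapted in Theorem 5.2 | All or none listed at a phase boundary |
| Moved objects join a correct set | Theorem 5.3, global minimality of keys | No separate argument |
| Missed objects satisfy (1), (2) | Theorems 5.2(b), 5.3 | (O3) and Lemma 4.2(a) |
| Missed objects satisfy (3) | Proposition 3.9 | Same idea: arcs persist as the radius grows |

### 5.2 Linear-Time Clustering

The guarantees for the scan alone [8, Theorems 5.2 and 5.3, Corollary 5.5] come out of the same proof.

COROLLARY 5.2 (THE SCAN). *Each set $S_i$ of the scan lies in a cluster and contains all its cores. No $\varepsilon$-core of that cluster comes after the last object of $S_i$. Every border object labeled noise is an $\varepsilon$-core. For $\varepsilon^*=\varepsilon$, the scan returns an exact clustering in time linear in $|D|$.*

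### 5.3 Exact $MinPts^*$-Queries

The second query type of [8] is not part of Theorem 5.1, but it is an easy consequence. FINEX stores $x.N=|N_\varepsilon(x)|$. For each $x$ with an $\varepsilon$-core in $N_\varepsilon(x)$, it also stores a neighbor $x.F\in N_\varepsilon(x)$ that maximizes $x.F.N$.

Given $MinPts^*\ge MinPts$, call $x$ *dense* if $x.N\ge MinPts^*$. The query scans with radius $\varepsilon$ and discards the noise. Within each resulting set, it computes the connected components of the dense objects under the relation $d\le\varepsilon$. Every other retained object $x$ joins the component of $x.F$ if $x.F$ is dense.

COROLLARY 5.3 (EXACT $MinPts^*$-QUERY [8, Section 5.4]). *This query returns an exact clustering w.r.t. $(\varepsilon,MinPts^*)$.*

## 6 CONCLUSIONS

For every radius $\varepsilon^*\le\varepsilon$, the construction of FINEX spends exactly one phase on the cores of each cluster, and the scan labels each object by its last phase. A border object is missed only if it is an $\varepsilon$-core that was appended before the phase of its cluster. The query checks all such objects and is therefore exact.

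***Future Work.*** Thiel et al. ask for efficient updates of the index. Our proof shows which properties of the ordering such an update should preserve.

## A PROOFS

PROPOSITION 3.2 (CLUSTER OF A CORE). *For a core $s$, the set $K(s)$ is the unique cluster containing $s$.*

PROOF. The set $K(s)$ satisfies Definition 3.1 with $s$ as the common object. Let $K$ be any cluster containing $s$. No arc leaves $K$, so $K(s)\subseteq K$. For $q\in K$, some object has paths to both $s$ and $q$. The path to $s$ consists of cores, so it can be reversed by the symmetry of $d$. Hence $q\in K(s)$. □

---

The next two proofs use three observations about Algorithm 1.

**(O1)** *No object is active when a phase begins or ends.* A leader has minimum key among the unlisted objects, and this key exceeds $\varepsilon^*$. After the last phase, nothing is unlisted.

**(O2)** *If $q$ becomes active in a step of $p$, then $p\to q$.* Only line 7 can activate $q$, and it sets the key to $r(p,q)$.

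**(O3)** *If $p\to q$, then $q.R\le\varepsilon^*$ at all times after the step of $p$, unless $q$ is an $\varepsilon$-core appended no later than $p$.* Indeed, $p$ is an $\varepsilon$-core and $q\in N_\varepsilon(p)$. Outside the stated exception, lines 5–7 ensure $q.R\le r(p,q)\le\varepsilon^*$.

LEMMA 4.2 (PHASES). *Consider a phase with leader $s$. (a) If $s$ is not a core, the phase has only one step. (b) If $s$ is a core, the phase appends only objects of $K(s)$, and it appends all cores of $K(s)$.*

PROOF. Each step after the first selects an active object. By (O1), this object was activated during the phase. By (O2), it has an arc from an object appended earlier in the phase. A non-core has no outgoing arcs, which proves (a). If $s$ is a core, induction shows that every appended object lies in $K(s)$.

Now consider a moment between steps at which nothing is active. No arc leads from a listed core to an unlisted core: the latter has never been appended, so it would be active by (O3). By Proposition 3.2, each core of $K(s)$ reaches every other one, necessarily along a path of cores. So either all or none of the cores of $K(s)$ are listed. By (O1), this applies at both ends of the phase. At the beginning $s$ is unlisted, so none are listed. At the end $s$ is listed, so all are. □

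---

THEOREM 5.1 (EXACT $\varepsilon^*$-QUERY). *After the insertions subject to conditions (1)–(4), the sets $S_1,\dots,S_m$ form an exact clustering w.r.t. $(\varepsilon^*,MinPts)$.*

PROOF. **The scan.** Group the objects by the phase of their last step. The groups appear one after another in $O$. If the leader of a phase is not a core, then by Lemma 4.2(a) its group is empty or consists of the leader, which is labeled noise. If the leader is a core, it is never removed. It therefore comes first in its group and opens a set. The rest of the group has keys of at most $\varepsilon^*$ and joins that set.

Hence $S_1,\dots,S_m$ are the groups of the phases led by cores, say $s_1,\dots,s_m$. Every core has only one step, so Lemma 4.2(b) gives

$$\{\text{cores of }K(s_i)\}\ \subseteq\ S_i\ \subseteq\ K(s_i).\tag{$\ast$}$$

Every cluster has a core, and every core lies in exactly one $S_i$, since it is not labeled noise. By $(\ast)$ and Proposition 3.2, every cluster thus equals $K(s_i)$ for exactly one $i$.

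**The insertions.** Insertions follow arcs, so they preserve $(\ast)$. By (1) and (4), they keep the sets disjoint. It remains to show that every border object $o$ labeled noise is inserted somewhere.

Choose an arc $p\to o$, and let $S_i$ contain the core $p$. The noise label means that $o.R>\varepsilon^*$ and $o.C>\varepsilon^*$. By (O3), $o$ is then an $\varepsilon$-core appended before $p$, which gives (1). The only step of $o$ forms a phase of its own, so it precedes the whole phase of $p$. This gives (2). Arcs remain arcs when the radius grows to $\varepsilon$, so $S_i\cup\{o\}\subseteq K(s_i)$ lies in the cluster of $s_i$ w.r.t. $(\varepsilon,MinPts)$. This gives (3). Thus $o$ is inserted into $S_i$ unless (4) fails, in which case it already lies in another set. □

---

COROLLARY 5.2 (THE SCAN). *Each $S_i$ lies in a cluster and contains all its cores, and no $\varepsilon$-core of that cluster comes after $S_i$. Border objects labeled noise are $\varepsilon$-cores. For $\varepsilon^*=\varepsilon$, the scan is exact and takes linear time.*

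PROOF. The first claim is $(\ast)$. An $\varepsilon$-core of $K(s_i)$ has an arc from a core of $K(s_i)$. By (O3) and (O1), it is listed when the phase of $s_i$ ends, and it never moves. Border objects labeled noise satisfy (1), as shown above. For $\varepsilon^*=\varepsilon$, no object satisfies (1), so the scan is already exact. It spends constant time per object. □

---

COROLLARY 5.3 (EXACT $MinPts^*$-QUERY). *The query of Section 5.3 returns an exact clustering w.r.t. $(\varepsilon,MinPts^*)$.*

PROOF. Dense objects are $\varepsilon$-cores. By Corollary 5.2, the scan with radius $\varepsilon$ therefore retains all of them and all their neighbors, and it puts neighboring dense objects in the same set. The computed components are thus those of the graph on all dense objects. By Proposition 3.2, they are the core sets of the clusters w.r.t. $(\varepsilon,MinPts^*)$. Any other retained object $x$ has a dense neighbor exactly if $x.F$ is dense, and in that case it belongs to the cluster of $x.F$. □
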